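# A Cube-Root Law for Learning the Collision-Free Contrastive Risk without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised contrastive learning uses labels to keep the class of the anchor out of the $k$ negative samples. We ask when the resulting collision-free risk can be learned without labels, from groups of $m$ views that share one of $R$ equally likely hidden classes. For a general bounded loss, two routes are known. Inclusion–exclusion uses $k+2$ views, or order $k/R$ after truncation, and identifying the classes uses order $R$ views. We show that, up to logarithmic factors, the number of views that is necessary and sufficient is
$$\min\{R,\ (k/R)^{1/3}\},$$
which never exceeds $k^{1/4}$. Above this threshold, the logarithm of the required number of groups is $\min\{R,\sqrt{k/(Rm)}\}$, again up to logarithmic factors. The upper bounds hold for every bounded loss, uniformly over the representation class, and with no assumption on the class-conditional distributions. The lower bounds hold for choosing between two representations under a rank-based loss.

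## 1. Introduction

Contrastive Representation Learning (CRL) compares an anchor with one positive sample and $k$ negative samples. When the negatives come from unlabeled data, some of them belong to the class of the anchor. Arora et al. (2019) identified these *class collisions* as a basic limitation of the method and showed that they can lead to the selection of a poor representation. Supervised CRL discards them using labels. Hieu & Ledent (2025; 2026) proved that the collision-free risk of any bounded loss can then be estimated from polynomially many labeled points.

It is natural to ask whether the labels of the negatives are needed at all. Chuang et al. (2020) wrote the collision-free risk as a signed combination of risks that involve only unlabeled negatives and $k+2$ same-class points. Hieu & Ledent (2026) considered a much shorter combination, with only three same-class points. As their erratum records, that combination is a surrogate and differs from the collision-free risk. Their exact estimator returns to the labels of the negatives. How many same-class points does debiasing require, and how much data does it cost?

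We answer both questions for balanced classes. About $\lambda=k/(R-1)$ collisions have to be removed from each tuple, and inclusion–exclusion spends a view on each of them. We prove that about $\lambda^{1/3}$ views suffice, even when this is far too few to identify the classes. We also prove that the exponent $1/3$ is optimal, and we determine how views trade against samples. No formula of the type used in the works above can reach this threshold.

## 2. Related Work

**Generalization in CRL:** Arora et al. (2019) and Lei et al. (2023) studied independent tuples, and Li et al. (2026) analyzed consistency and the role of the number of negatives. Hieu & Ledent (2025; 2026) treated tuples built from a labeled pool. We use their risk and their only assumption on the loss, which is boundedness.

**Class Collisions and Debiasing:** Ash et al. (2022) and Awasthi et al. (2022) studied the effect of collisions on downstream tasks. Luthra et al. (2025) showed that, for a softmax loss at fixed temperature, collisions become negligible as $R$ grows. The closest work is Chuang et al. (2020), who also assume balanced classes. Besides the exact formula, they give an approximation that is specific to the logistic loss.

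**Mixtures with Grouped Samples:** Groups of size $2R-1$ identify any mixture of $R$ distributions (Rabani et al., 2014; Vandermeulen & Scott, 2019). Smaller groups give approximations in transportation distance (Li et al., 2015; Tian et al., 2017). We need only the law of a collision-free tuple, and our bounds do not depend on the size of the input space.

**Techniques:** Several of our ingredients are borrowed.

- Annihilating a few large values and treating the rest with Chebyshev polynomials also produces a cube root in the analysis of conjugate gradients (Spielman & Woo, 2009).
- The approximation of powers follows Newman & Rivlin (1976) and Sachdeva & Vishnoi (2014).
- Localizing before approximating follows Jiao et al. (2015) and Wu & Yang (2016).
- Our estimator combines label guessing (Ashtiani et al., 2018) with a boosting-type regularity argument (Trevisan et al., 2009; Dwork et al., 2021).
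- Moment matching on Chebyshev nodes appears in Kong & Valiant (2017).

## 3. Preliminaries

### 3.1. Definitions and Notations

A *model* consists of $R\ge2$ distributions $\mathcal D_1,\dots,\mathcal D_R$ on a measurable space $\mathcal X$, each with class probability $1/R$. They may overlap arbitrarily. We write $Pg=\int g\,dP$ and
$$\bar{\mathcal D}=\frac1R\sum_q\mathcal D_q,\qquad \bar{\mathcal D}_r=\frac1{R-1}\sum_{q\ne r}\mathcal D_q .$$

**Definition 3.1 (Groups and Tuples).** The laws of an unlabeled group of $m$ views and of a collision-free tuple are
$$\mathsf P_m=\frac1R\sum_r\mathcal D_r^{\otimes m},\qquad \mathsf T=\frac1R\sum_r\mathcal D_r^{\otimes2}\otimes\bar{\mathcal D}_r^{\otimes k}.$$

**Definition 3.2 (Collision-free Risk).** For a loss $\phi:\mathbb R^k\to[0,1]$ and a representation $f$, let
$$\ell_f(x,x^+,x_1^-,\dots,x_k^-)=\phi\big(\{f(x)^\top[f(x^+)-f(x_i^-)]\}_{i=1}^k\big),\qquad \mathrm L_\phi(f)=\mathsf T\ell_f .$$

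The learner knows $R$ and receives $n$ independent groups from $\mathsf P_m$. These are the blocks of similar points of Arora et al. (2019).

A representation class $\mathcal F$ has *complexity* $d\ge1$ if the covering numbers of $\mathcal H=\{\ell_f:f\in\mathcal F\}$ satisfy
$$\ln\mathcal N(\mathcal H,\eta,\mathrm L_2(Q))\le d/\eta^2$$
for all $\eta\in(0,1)$ and all finitely supported distributions $Q$. This covers finite classes, loss classes of finite pseudo-dimension, and bounded Lipschitz parametric classes. We adopt the usual measurability conventions for suprema over $\mathcal F$.

**Remark 3.3.** Some knowledge of the class probabilities is necessary. Let two points have mass $1/2$ each. One point forms a single class, and the other is split into two identical classes. The groups do not reveal which point is split. Yet an anchor reappears among its negatives with probability $1-(2/3)^k$ at the split point, and never at the other.

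**Notations:** The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants. For an accuracy $\varepsilon\in(0,1]$, put
$$\lambda=\frac{k}{R-1},\qquad K=\frac{4kR}{\varepsilon},\qquad \Lambda=\ln K,$$
$$m_*=1+\min\{R,\lambda^{1/3}\},\qquad \beta_m=1+\min\{R,\sqrt{\lambda/m}\}.$$
The notation $\widetilde\Theta$ hides powers of $\Lambda$.

### 3.2. Contributions

(i) We prove that $\mathsf P_m$ determines $\mathsf T$ up to $\varepsilon$ in total variation once $m\ge C\Lambda^3m_*$, with a quantitative stability bound.

(ii) We turn this bound into a label-free estimator of the risk that is uniform over $\mathcal F$.

(iii) We prove lower bounds that match the number of views and the logarithm of the sample size, up to powers of $\Lambda$.

Table 1 compares these results with earlier ones. Its second row comes from expanding
$$\bar{\mathcal D}_r^{\otimes k}=\big((R\bar{\mathcal D}-\mathcal D_r)/(R-1)\big)^{\otimes k}.$$
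The terms with $j$ factors $\mathcal D_r$ have total mass at most $e^\lambda\lambda^j/j!$, which gives the third row.

**Table 1.** Guarantees for a general bounded loss.

| Method | Labels | Views | Sample size |
|---|---|---|---|
| Hieu & Ledent (2026, Thm. 4.1) | Yes | – | Polynomial in $k,R$ |
| Exact formula of Chuang et al. (2020) | No | $k+2$ | $e^{O(\lambda)}\cdot\mathrm{poly}(k)$ |
| The same formula, truncated | No | $O(\lambda+\ln(2/\varepsilon))$ | $e^{O(\lambda)}\cdot\mathrm{poly}(k)$ |
| Vandermeulen & Scott (2019) | No | $2R-1$ | Identifiability |
| **This work (upper and lower bounds)** | No | $\widetilde\Theta(m_*)$ | $\exp\widetilde\Theta(\beta_m)$ |

## 4. Main Results

### 4.1. Upper Bounds

**Theorem 4.1 (Stability; cf. Appendix B).** Suppose that $m\ge C\Lambda^3m_*$. Then any two models with $R$ classes satisfy
$$\mathrm{TV}(\mathsf T,\mathsf T')\le\varepsilon+\exp(C\Lambda^5\beta_m)\,\mathrm{TV}(\mathsf P_m,\mathsf P_m').$$

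This statement does not involve a loss. It therefore applies equally to bounded logistic and hinge losses, to losses that mine hard negatives, and to ranking metrics. On a general space, $\mathsf P_m$ cannot be estimated in total variation. The next result shows that the same exponent nevertheless governs learning.

**Theorem 4.2 (Learning without Labels; cf. Appendix C).** Let $\mathcal F$ have complexity $d$, let $\Delta\in(0,1)$, and suppose that
$$m\ge C\Lambda^3m_*,\qquad n\ge d\,\exp(C\Lambda^5\beta_m)\ln(2/\Delta).$$
There is an estimator $\widehat{\mathrm L}$, computed from $n$ unlabeled groups, such that under every model
$$\sup_{f\in\mathcal F}\big|\widehat{\mathrm L}(f)-\mathrm L_\phi(f)\big|\le\varepsilon$$
with probability at least $1-\Delta$. On this event, any $\varepsilon$-minimizer of $\widehat{\mathrm L}$ has excess risk at most $3\varepsilon$.

The estimator searches for pseudo-labels under which the views of each group look like independent draws from their pseudo-class. It then evaluates the risk as if these labels were true. The pseudo-labels need not be close to the true ones.

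### 4.2. Lower Bounds

A *rank loss* has the form $\phi(\mathbf v)=w(\#\{i:v_i<0\})$, where $w$ takes values in $\{0,1\}$. The choice $w(j)=\mathbf 1\{j\ge t\}$ is the top-$t$ error, whose risk is one minus Recall@$t$.

**Theorem 4.3 (cf. Appendix D).** Let $J$ be a multiple of $4$ with $8\le J\le\min\{R/2,(\lambda/800)^{1/3}\}$. There exist a class $\mathcal F=\{f_0,f_1\}$, two models and a rank loss with the following property. If
$$m<J\qquad\text{or}\qquad n\le\frac12\Big(\frac{\lambda}{220\,mJ^2}\Big)^J,$$
then every learner with output in $\mathcal F$ has, under one of the two models, excess risk greater than $1/16$ with probability at least $1/4$.

The same holds for the top-$t$ error with a suitable $t$, with $1/(6J)$ in place of $1/16$.

Let $n^*$ be the least number of groups that suffices for excess risk $\varepsilon$ with probability $0.9$ under every model. Here we take the worst case over bounded losses and two-element classes $\mathcal F$.

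**Corollary 4.4.** For $\varepsilon\le1/16$:

1. $n^*=\infty$ if $1\le m\le c\,m_*$.
2. $n^*\ge\exp(c\,\beta_m)$ if $\beta_m\ge C$.
3. $n^*\le\exp(C\Lambda^5\beta_m)$ if $m\ge C\Lambda^3m_*$.

At accuracy $\varepsilon=1/k$, the top-$t$ error already attains both lower bounds. Labeled learners need only polynomially many points. Labels therefore give an exponential saving whenever $\beta_m$ is at least a fixed power of $k$.

**Example 4.1 (Many Classes).** Let $R\asymp\sqrt k$. The earlier routes use at least order $\sqrt k$ views, whereas the threshold is $\widetilde\Theta(k^{1/6})$. With $m=k^{1/4}$ views, the number of groups needed is $\exp\widetilde\Theta(k^{1/8})$.

**Example 4.2 (Hardest Number of Classes).** The threshold is largest at $R\asymp k^{1/4}$. Hence $\widetilde\Theta(k^{1/4})$ views suffice for every $R$, and the exponent $1/4$ cannot be lowered.

Finally, a *linear debiasing formula* is an expression $\mathsf P_m\Gamma$, where $\Gamma:\mathcal X^m\to\mathbb R$ may depend arbitrarily on $k,R,\phi,f$ and the marginal $\bar{\mathcal D}$. The objectives of Chuang et al. (2020) and the surrogate of Hieu & Ledent (2026) have this form.

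**Proposition 4.5 (cf. Appendix D).** Let $k\ge R$. There exist $\phi$ and $f$ for which any linear debiasing formula that is within $1/4$ of $\mathrm L_\phi(f)$ under every model has $m\ge\frac14\sqrt{k/R}$.

## 5. Conclusion

For balanced classes and general bounded losses, $\widetilde\Theta(m_*)$ views replace the labels, at the cost of $\exp\widetilde\Theta(\beta_m)$ groups. The results are information-theoretic: our estimator uses exhaustive search, and the powers of $\Lambda$ are not optimized. The lower bounds concern rank losses, so a particular loss such as the logistic loss may need fewer views.

## References

- Arora, S., Khandeparkar, H., Khodak, M., Plevrakis, O., Saunshi, N. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.
- Ash, J., Goel, S., Krishnamurthy, A., Misra, D. Investigating the role of negatives in contrastive representation learning. *AISTATS*, 2022.
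- Ashtiani, H., Ben-David, S., Mehrabian, A. Sample-efficient learning of mixtures. *AAAI*, 2018.
- Awasthi, P., Dikkala, N., Kamath, P. Do more negative samples necessarily hurt in contrastive learning? *ICML*, 2022.
- Chuang, C.-Y., Robinson, J., Lin, Y.-C., Torralba, A., Jegelka, S. Debiased contrastive learning. *NeurIPS*, 2020.
- Dwork, C., Kim, M., Reingold, O., Rothblum, G., Yona, G. Outcome indistinguishability. *STOC*, 2021.
- Hieu, N. M., Ledent, A. Generalization analysis for supervised contrastive representation learning under non-IID settings. *ICML*, 2025.
- Hieu, N. M., Ledent, A. A refined generalization analysis for extreme multi-class supervised contrastive representation learning. *ICML*, 2026. arXiv:2605.07596.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Jiao, J., Venkat, K., Han, Y., Weissman, T. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
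- Kong, W., Valiant, G. Spectrum estimation from samples. *Ann. Statist.*, 2017.
- Lei, Y., Yang, T., Ying, Y., Zhou, D.-X. Generalization analysis for contrastive representation learning. *ICML*, 2023.
- Li, J., Rabani, Y., Schulman, L., Swamy, C. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.
- Li, Y., Wei, X., Yang, T., Ying, Y. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.
- Luthra, A., Yang, T., Galanti, T. Self-supervised contrastive learning is approximately supervised contrastive learning. 2025.
- Newman, D., Rivlin, T. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 1976.
- Rabani, Y., Schulman, L., Swamy, C. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.
- Sachdeva, S., Vishnoi, N. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.
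- Spielman, D., Woo, J. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.
- Tian, K., Kong, W., Valiant, G. Learning populations of parameters. *NeurIPS*, 2017.
- Trevisan, L., Tulsiani, M., Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- Vandermeulen, R., Scott, C. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.
- Wu, Y., Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

---

## A. Discussion of the Proofs

The expectation of a function of $m$ views is a polynomial of degree $m$ in the class distribution. To compare two models, it suffices to approximate the class-wise risk by such a polynomial at their $2R$ classes only.

Fix a parameter $J$. If a class has posterior probability above $1/J$ on some non-negligible set, then only $O(J)$ classes compete with it there. It can be isolated with degree about $J$. If instead its posterior stays below $1/J$, removing it changes the law of the negatives only slightly, and degree about $\sqrt{\lambda/J}$ suffices. The two degrees balance at $J=\lambda^{1/3}$.

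Additional views first locate the class within a small Hellinger ball. This lowers the degree, and the degree determines the exponent of the sample size.

## B. Proof of the Stability Bound

### B.1. Set-up

Let $\mathcal Q$ index the $2R$ classes of the two models, and let $\delta=\mathrm{TV}(\mathsf P_m,\mathsf P'_m)$. For $q\in\mathcal Q$, the distribution $\bar{\mathcal D}_q$ is taken in the model of $q$. We use $K\ge8$ and $kR\le K/4$ throughout.

Let $\mu$ be the maximum of the measures $R\bar{\mathcal D}$ and $R\bar{\mathcal D}'$. Its total mass $Z$ lies in $[R,R+R\delta]$. Define
$$a_q=\frac{d\mathcal D_q}{d\mu},\qquad \nu_q=\frac{\mu-\mathcal D_q}{Z-1}.$$
We choose versions of the densities with $0\le a_q\le1$ and $\sum_{q\in\mathcal Q}a_q\le2$. The probability measure $\nu_q$ dominates $\frac{R-1}{Z-1}\bar{\mathcal D}_q$, so
$$\mathrm{TV}(\nu_q,\bar{\mathcal D}_q)\le\frac{Z-R}{Z-1}\le2\delta.\tag{1}$$

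Fix $\varphi:\mathcal X^k\to[0,1]$. The function to be approximated is
$$G(q)=\nu_q^{\otimes k}\varphi .$$
We use the Hellinger metric $H$, normalized by $H^2(P,Q)=1-\int\sqrt{dP\,dQ}\le1$.

**Definition B.1.** A function $p:\mathcal Q\to\mathbb R$ has *cost* at most $s$ if $p(q)=\mathcal D_q^{\otimes j}\psi$ for some integer $j\le s$ and some $\psi$ with $\|\psi\|_\infty\le K^s$.

Three rules follow directly from the definition.

- A function of cost at most $s$ is bounded by $K^s$.
- Costs add under products.
- A linear combination or integral of functions of cost at most $s$, with total absolute weight at most $K^t$ for some $t\ge0$, has cost at most $s+t$.

Let $\gamma=K^{-8}$ and $J\in[2,K]$. A class $q$ is *strong* if $\mathcal D_q(a_q>1/J)\ge\gamma$, and *weak* otherwise.

### B.2. Weak Classes

**Lemma B.2.** Let $\mathcal W$ be a set of weak classes with $H^2(\mathcal D_q,\mathcal D_b)\le h$ for all $q,b\in\mathcal W$. There is a function $p_0$ of cost $O(\Lambda^{3/2}\sqrt{\lambda h/J}+\Lambda^2)$ such that $|p_0-G|\le1/(2K)$ on $\mathcal W$.

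*Proof.* For $q,b\in\mathcal W$, define
$$u(q,b)=kH^2(\nu_q,\nu_b)=\frac{k}{2(Z-1)}\int\big(\sqrt{1-a_q}-\sqrt{1-a_b}\big)^2d\mu,$$
$$\kappa(q,b)=\big(1-u(q,b)/k\big)^{2k}.$$

**(i) Expansion in the kernel $\kappa$.** Let $\xi_q\in \mathrm L_2(\mu^{\otimes k})$ be the square root of the density of $\nu_q^{\otimes k}$. Then $\kappa(q,b)=\langle\xi_q,\xi_b\rangle^2$.

Let $A$ be the compression of multiplication by $\varphi$ to the span of the $\xi_q$. It has operator norm at most $1$ and rank at most $2R$, so $\|A\|_{\rm HS}\le\sqrt{2R}$. Moreover $G(q)=\langle\xi_q\otimes\xi_q,A\rangle_{\rm HS}$. Defining a linear map on $\mathbb R^{\mathcal W}$ by $Ve_q=\xi_q\otimes\xi_q$, we have $G|_{\mathcal W}=V^*A$ and $\kappa=V^*V$.

Put $w=(\kappa+K^{-4}I)^{-1}G|_{\mathcal W}$. The singular value decomposition of $V$ gives $\|w\|_2\le K^2\sqrt{2R}/2$. Hence
$$\|w\|_1\le K^3,\qquad \|G|_{\mathcal W}-\kappa w\|_2=K^{-4}\|w\|_2\le\frac1{4K}.\tag{2}$$
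It now suffices to approximate each $\kappa(\cdot,b)$ within $K^{-5}$ on $\mathcal W$.

**(ii) The range of $u$.** Let $E_1=\bigcup_{q\in\mathcal W}\{a_q>1/J\}$. Weakness gives $\mu(E_1)\le2RJ\gamma$. For $0\le x,y\le1/J\le1/2$,
$$(\sqrt{1-x}-\sqrt{1-y})^2\le\tfrac12(x-y)^2\le\tfrac2J(\sqrt x-\sqrt y)^2.$$
The set $E_1$ contributes at most $kRJ\gamma\le1$ to $u$. Therefore
$$0\le u\le U:=\min\{k,\ 1+2\lambda h/J\}.$$

**(iii) Approximating $u$.** Let $\mathbf a(x)=(a_q(x))_{q\in\mathcal Q}$ and $\Sigma=\int\mathbf a\mathbf a^\top d\mu$. Set
$$\tilde a_q(x)=\int\mathbf a(x)^\top(\Sigma+\gamma^3I)^{-1}\mathbf a(z)\,d\mathcal D_q(z).$$
The integrand is bounded by $2\gamma^{-3}$, so $q\mapsto\tilde a_q(x)$ has cost $O(1)$ for every $x$. Since $\int\mathbf a\,d\mathcal D_q=\Sigma e_q$,
$$\|\tilde a_q-a_q\|^2_{\mathrm L_2(\mu)}=\gamma^6\,e_q^\top\Sigma(\Sigma+\gamma^3I)^{-2}e_q\le\gamma^3/4.$$
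Thus the set $E_2$ on which $|\tilde a_q-a_q|>\gamma$ for some $q$ has $\mu(E_2)\le R\gamma/2$. Let $E=E_1\cup E_2$.

Let $\sigma$ be a Taylor polynomial of $\sqrt{1-x}$, of degree $O(\Lambda)$, with error at most $\gamma$ on $[-3/4,3/4]$. Its coefficients have absolute sum at most $2$. The function
$$\tilde u(q,b)=\frac{k}{2(Z-1)}\int_{\mathcal X\setminus E}\big(\sigma(\tilde a_q)-\sqrt{1-a_b}\big)^2d\mu$$
is non-negative and has cost $O(\Lambda)$ in $q$. For $q\in\mathcal W$, we have $|\sigma(\tilde a_q)-\sqrt{1-a_q}|\le2\gamma$ outside $E$. Consequently
$$|\tilde u-u|\le6k\gamma+\tfrac k2\mu(E)\le K^2\gamma.\tag{3}$$

**(iv) Reducing the degree.** Let $S$ be a sum of $2k$ independent steps. Each step takes each of the values $\pm1$ with probability $U/(2k)$, and is $0$ otherwise. Then $\mathbb ES^2=2U$ and
$$\mathbb E\cos(\alpha S)=\big(1-\tfrac Uk(1-\cos\alpha)\big)^{2k}.$$
In terms of the Chebyshev polynomials $T_l$, this says that $\kappa=\mathbb E\,T_{|S|}(1-u/U)$.

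By Bernstein's inequality, $\mathbb P(|S|>j)\le K^{-6}$ for some $j=O(\sqrt{U\Lambda}+\Lambda)$. Define
$$F(z)=\mathbb E\big[T_{|S|}(z)\mathbf 1\{|S|\le j\}\big].$$
This polynomial has degree at most $j$ and absolute coefficient sum at most $3^j$. It is $2U$-Lipschitz on $[-1,1]$, because $|T_l'|\le l^2$ there.

For $q,b\in\mathcal W$, both $1-u/U$ and $1-\tilde u/U$ lie in $[-1,1]$. By (3),
$$|F(1-\tilde u/U)-\kappa|\le2K^2\gamma+K^{-6}\le K^{-5}.$$
Let $p_0(q)=\sum_bw_b\,F(1-\tilde u(q,b)/U)$. It has cost $O(j\Lambda)$. By (2), its error on $\mathcal W$ is at most $1/(4K)+K^{-2}\le1/(2K)$. ∎

### B.3. Strong Classes

The function $p_0$ can be exponentially large on strong classes, so we must cancel it there with exponential precision. Nearly identical classes cannot be separated at low cost, and we treat them together.

Join $q,b\in\mathcal Q$ by an edge when $\mathrm{TV}(\mathcal D_q,\mathcal D_b)\le\tau:=\gamma/(200R)$. We call the connected components *clusters*. Each has total variation diameter at most $\gamma/100$. Hence, for $q$ and $b$ in one cluster,
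$$|G(q)-G(b)|\le k\,\mathrm{TV}(\nu_q,\nu_b)\le k\gamma.\tag{4}$$
A cluster is *strong* if it contains a strong class.

**Lemma B.3.** For every strong cluster $\mathcal C$ and every $s\ge1$, there is a function $\chi_{\mathcal C}$ of cost $O(\Lambda(s+J))$ such that $|\chi_{\mathcal C}-\mathbf 1_{\mathcal C}|\le K^{-s}$ on $\mathcal Q$.

*Proof.* **(i) A separating statistic.** Take a strong $b\in\mathcal C$. Let $A=\{a_b>1/J\}$ and $t_0(q)=\mathcal D_q(A)/\mathcal D_b(A)$. Then
$$\sum_{q\in\mathcal Q}t_0(q)\le\frac{2\mu(A)}{\mathcal D_b(A)}\le2J.$$
So at most $4J$ classes have $t_0\ge1/2$. On $\mathcal C$ we have $|t_0-1|\le0.01$.

There are at most $R^2$ pairs $e=(q,q')$ with $q\in\mathcal C$ and $q'\notin\mathcal C$. For each, choose $A_e$ with $|\mathcal D_q(A_e)-\mathcal D_{q'}(A_e)|>\tau$. With independent $\zeta_e$ uniform on $[-1,1]$, put
$$t(q)=t_0(q)+\frac1{100R^2}\sum_e\zeta_e\mathcal D_q(A_e),\qquad \varrho=\frac{\tau}{400R^4}.$$
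Conditioning on all variables but $\zeta_e$ shows that
$$\mathbb P\big(|t(q)-t(q')|<2\varrho\big)\le200R^2\varrho/\tau=1/(2R^2).$$
We may therefore fix the $\zeta_e$ so that all these pairs are $2\varrho$-separated. The function $t$ has cost $O(1)$, and $1/\varrho\le K^{O(1)}$.

**(ii) Interpolation.** Define the sets of distinct values
$$X=t(\mathcal C)\subset[0.98,1.02],\qquad Y=\{t(q):q\notin\mathcal C,\ t_0(q)\ge1/2\}\subset[0,2J+1].$$
Then $|X|+|Y|\le4J$, and every remaining class has $|t|\le0.51$.

For an integer $L$, let $g(z)=z^L\prod_{y\in Y}(z-y)$. Let $I$ be the polynomial of degree less than $|X|$ that interpolates $1/g$ on $X=\{x_1,x_2,\dots\}$. Its coefficients in the Newton basis are
$$\frac1{2\pi i}\oint\frac{dz}{g(z)(z-x_1)\cdots(z-x_l)},\qquad 1\le l\le|X|.$$
The contour is the boundary of the union of the discs of radius $\varrho$ centered at the points of $X$. It has length at most $2\pi\varrho|X|$, and the discs contain no zero of $g$. On the contour, $|z|\ge0.97$ and $z$ is at distance at least $\varrho$ from $X\cup Y$. Each Newton coefficient is therefore at most $4J\cdot0.97^{-L}\varrho^{-4J}$ in absolute value.

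It follows that $I(z)\prod_{y\in Y}(z-y)$ has absolute coefficient sum at most $0.97^{-L}K^{O(J)}$. Set $\chi_{\mathcal C}=g(t)I(t)$. This function equals $1$ on $\mathcal C$ and vanishes on the classes that define $Y$. On all other classes,
$$|\chi_{\mathcal C}|\le(0.51/0.97)^LK^{O(J)}.$$
Some $L=O(\Lambda(s+J))$ makes this at most $K^{-s}$, and the cost of $\chi_{\mathcal C}$ is $O(L+J)$. ∎

### B.4. Combining the Two Cases

**Proposition B.4.** Let $\mathcal V\subseteq\mathcal Q$ satisfy $H^2(\mathcal D_q,\mathcal D_b)\le h$ for all $q,b\in\mathcal V$. There is a function $p$ with $|p-G|\le1/K$ on $\mathcal V$ and cost at most
$$s(h):=C_1\min\big\{\Lambda R,\ \Lambda^2(\lambda\min\{h,1\})^{1/3}+\Lambda^3\big\}.$$

*Proof.* We may assume $h\le1$. Let $\mathcal W$ consist of the members of $\mathcal V$ that lie in no strong cluster. They are weak, so Lemma B.2 gives a function $p_0$ of cost at most $s_0=O(\Lambda^{3/2}\sqrt{\lambda h/J}+\Lambda^2)$. If $\mathcal W$ is empty, take $p_0=0$ and $s_0=0$.

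Apply Lemma B.3 with $s=s_0+4$, pick $b_{\mathcal C}$ in each strong cluster, and put
$$p=p_0\Big(1-\sum_{\mathcal C}\chi_{\mathcal C}\Big)+\sum_{\mathcal C}G(b_{\mathcal C})\chi_{\mathcal C}.$$
Replacing every $\chi_{\mathcal C}$ by $\mathbf 1_{\mathcal C}$ changes $p$ by at most $2R\,K^{-s_0-4}(K^{s_0}+1)\le K^{-3}$. Lemma B.2 and (4) then give $|p-G|\le1/K$ on $\mathcal V$. The cost of $p$ is $O(\Lambda(s_0+J))$.

The choice $J=2+\Lambda(\lambda h)^{1/3}\le K$ gives $s_0=O(\Lambda(\lambda h)^{1/3}+\Lambda^2)$, and hence the second term of the minimum.

For the first term, choose $J=4R\le K$. Then $\mathcal D_q(a_q\le1/J)\le Z/J\le1/2$ for every $q$. All classes are strong, so $s_0=0$. ∎

### B.5. Proof of Theorem 4.1

For a large constant $C_2$, let
$$s=\Big\lceil\min\big\{s(1),\ C_2(\Lambda^{7/2}\sqrt{\lambda/m}+\Lambda^3)\big\}\Big\rceil,\qquad h=\frac{48s\Lambda}{m}.$$
We claim that $s(h)\le s$. This is clear if $s\ge s(1)$. Otherwise $\lambda h\le48s^3/(C_2^2\Lambda^6)$ and $\Lambda^3\le s/C_2$, which gives the claim when $C_2$ is large enough.

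We also have $s=O(\Lambda^4\beta_m)$. Since $s(1)\le C_1\Lambda^3m_*$, the hypothesis gives $m\ge2s+4$.

For $b\in\mathcal Q$, let $\mathcal V_b=\{q:H^2(\mathcal D_q,\mathcal D_b)\le h/4\}$. Any two of its members are at squared distance at most $h$. Proposition B.4 gives $\psi_b:\mathcal X^s\to[-K^s,K^s]$ with
$$|\mathcal D_q^{\otimes s}\psi_b-G(q)|\le1/K\qquad\text{for all }q\in\mathcal V_b.$$

We now define a function $\psi$ of $m-2$ views. The first $m_1=\lfloor m/2\rfloor$ views determine a maximum likelihood index $\hat b\in\mathcal Q$. The value of $\psi$ is $\psi_{\hat b}$, evaluated at the next $s$ views.

Suppose that the views come from $\mathcal D_q$ and that $q\notin\mathcal V_b$. Markov's inequality for the square root of the likelihood ratio gives
$$\mathbb P(\hat b=b)\le\big(1-H^2(\mathcal D_q,\mathcal D_b)\big)^{m_1}\le e^{-m_1h/4}\le K^{-s-3}.$$
Therefore, for every $q\in\mathcal Q$,
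$$|\mathcal D_q^{\otimes(m-2)}\psi-G(q)|\le\frac1K+2R\,K^{-s-3}(K^s+1)\le\frac2K.\tag{5}$$

Now let $\Phi:\mathcal X^{k+2}\to[0,1]$. Apply the construction to $\varphi=\Phi(x,x^+,\cdot)$ for each pair $(x,x^+)$. The function $\psi$ depends on $\varphi$ only through the vector $(G(q))_q$, and does so linearly. We thus obtain a measurable $\Psi:\mathcal X^m\to[-K^s,K^s]$. By (1) and (5),
$$|\mathsf T\Phi-\mathsf P_m\Psi|\le2/K+2k\delta.$$
The same bound holds in the second model, with the same $\Psi$. Hence
$$|\mathsf T\Phi-\mathsf T'\Phi|\le4/K+(4k+2K^s)\delta\le\varepsilon+\exp(C\Lambda^5\beta_m)\,\delta.\qquad∎$$

## C. From Stability to Learning

We apply Theorem 4.1 with accuracy $\varepsilon/4$, and write $W=\exp(O(\Lambda^5\beta_m))$ for its exponential factor. Set $\eta=\varepsilon/(24W)$.

We may assume $m\le K^{O(1)}$. Indeed, discarding views until $\lceil C\Lambda^3(k+1)\rceil$ remain preserves the hypothesis and leaves $\beta_m\le2$.

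### C.1. A Small Family of Tests

Number the $N=nm$ observed points $x_1,\dots,x_N$ in a uniformly random order. Group $i$ becomes a tuple of indices $\mathbf j_i\in[N]^m$.

In this appendix we consider models on the finite set $[N]$, and we evaluate losses through the map $j\mapsto x_j$. We write $\mathsf P_m^M$ and $\mathsf T^M$ for the laws under a model $M$. Distributions are represented by their densities with respect to the uniform measure, and $\langle p,g\rangle=\frac1N\sum_jp(j)g(j)$.

For a pair of models, its *test set* $B\subseteq[N]^m$ is the set on which the first group law exceeds the second. This set attains the total variation distance between the two group laws.

**Lemma C.1.** Let $s=\max\{m,k+2\}$. There is a family $\mathcal A$ of pairs of models, depending on the data only through $(x_1,\dots,x_N)$, with
$$\ln|\mathcal A|\le(Rs/\eta)^{O(1)}(d+\ln N)$$
and the following property. For every pair $(M_1,M_2)$ whose class densities are at most $2R$, some $(\tilde M_1,\tilde M_2)\in\mathcal A$, with test set $B$, satisfies
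$$|\mathsf P_m^{M_i}(B)-\mathsf P_m^{\tilde M_i}(B)|\le\eta,\qquad \sup_{f\in\mathcal F}|\mathsf T^{M_i}\ell_f-\mathsf T^{\tilde M_i}\ell_f|\le\eta\qquad(i=1,2).\tag{6}$$

*Proof.* Let $p_q$ be the $2R$ class densities of $(M_1,M_2)$. Start with $\tilde p_q\equiv1$. The potential $\sum_q\|p_q-\tilde p_q\|^2$ is initially at most $4R^2$. Put $\alpha=\eta/(2s)$.

Suppose that (6) fails for the current pair and its own test set. Both $\mathsf P_m$ and $\mathsf T$ are mixtures, with fixed weights, of products of at most $s$ class distributions. So the expectation of $\mathbf 1_B$, or of some $\ell_f$, differs by more than $\eta$ on one such product.

Exchange the factors of this product one at a time. One exchange changes the expectation by more than $2\alpha$. Fixing the other arguments suitably, we obtain an index $q$ and a one-variable section $g:[N]\to[0,1]$ with
$$|\langle p_q-\tilde p_q,g\rangle|>2\alpha.$$

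For each position and each setting of the other arguments, fix in advance a $[0,1]$-valued cover of the sections of $\mathcal H$. We take it of radius $\alpha/(2R)$ and size at most $\exp(4R^2d/\alpha^2)$. If $g$ is a section of a loss, replace it by its representative in this cover. Since $\|p_q-\tilde p_q\|\le2R$, the inner product still exceeds $\alpha$ in absolute value.

Replace $\tilde p_q$ by the projection of $\tilde p_q\pm\alpha g$ onto the convex set of densities, using the sign of the inner product. The potential falls by at least $2\alpha^2-\alpha^2=\alpha^2$. Thus (6) holds after at most $4R^2/\alpha^2$ steps.

Given the current pair, there are at most $4Rs\,N^s\big(1+e^{4R^2d/\alpha^2}\big)$ possible steps. This list does not depend on $(M_1,M_2)$. Let $\mathcal A$ consist of all pairs reachable in at most $4R^2/\alpha^2$ steps. ∎

### C.2. The Estimator

A labeling $y:[n]\to[R]$ of the groups defines a model $M_y$. Its class $r$ is uniform on the indices that belong to groups labeled $r$. Let $\widehat{\mathsf P}$ be the empirical law of $\mathbf j_1,\dots,\mathbf j_n$.

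We call $y$ *admissible* if it uses each label at least $n/(2R)$ times, and
$$|\mathsf P_m^{M_y}(B)-\widehat{\mathsf P}(B)|\le\eta$$
for the test set $B$ of every pair in $\mathcal A$. The estimator picks any admissible $y$ and returns $\widehat{\mathrm L}(f)=\mathsf T^{M_y}\ell_f$. It returns $0$ if no labeling is admissible.

### C.3. Proof of Theorem 4.2

Let $y^*$ be the true labeling, with class counts $n_r$. Below, "for $n$ large" means
$$n\ge(Ks/\eta)^{C}(d+\ln n).$$
Since $s\le K^{O(1)}$, this holds for some $n=d\exp(O(\Lambda^5\beta_m))$.

**(i) The true labeling is admissible.** We have $\mathbb E\sum_r|n_r/n-1/R|\le\sqrt{R/n}$. For $n$ large, this sum is at most $\min\{\eta/4,1/(2R)\}$ with probability at least $0.99$. Condition on such a $y^*$.

Let $I_r\subseteq[N]$ be the set of indices of class $r$, so that $|I_r|\ge N/(2R)$. Given the numbering, the law of $(x_j)$ depends only on the sets $I_r$. Hence, conditionally on $(x_j)$ and $(I_r)$, the views of each class are placed on $I_r$ by independent uniform bijections. The family $\mathcal A$ is fixed under this conditioning.

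For a fixed set $B$, the conditional mean of $\widehat{\mathsf P}(B)$ differs from $\mathsf P_m^{M_{y^*}}(B)$ by at most $\eta/4+2Rm^2/N$. The second term accounts for sampling without replacement. For $n$ large, the total is at most $\eta/2$.

A transposition of two indices changes $\widehat{\mathsf P}(B)$ by at most $2/n$. Reveal the $N$ placements one at a time. By Azuma's inequality, $\widehat{\mathsf P}(B)$ deviates from its conditional mean by more than $\eta/2$ with probability at most $2e^{-\eta^2n/(32m)}$. A union bound over $\mathcal A$ shows that, for $n$ large, $y^*$ is admissible with conditional probability at least $0.99$.

**(ii) Admissible labelings agree.** Suppose that $y$ and $y^*$ are admissible. Apply Lemma C.1 to $(M_y,M_{y^*})$. By (6) and admissibility,
$$\mathrm{TV}(\mathsf P_m^{\tilde M_1},\mathsf P_m^{\tilde M_2})=\mathsf P_m^{\tilde M_1}(B)-\mathsf P_m^{\tilde M_2}(B)\le4\eta.$$
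Theorem 4.1 and (6) now give
$$\sup_f|\mathsf T^{M_y}\ell_f-\mathsf T^{M_{y^*}}\ell_f|\le2\eta+\varepsilon/4+4\eta W\le\varepsilon/2.$$

**(iii) The true labeling is accurate.** Condition only on $y^*$, as at the start of (i). Both $\mathsf T^{M_{y^*}}\ell_f$ and $\mathrm L_\phi(f)$ are averages over the class patterns $(r,r,q_1,\dots,q_k)$ with $q_i\ne r$.

Fix a pattern. Requiring the $k+2$ sampled indices to be distinct changes the empirical term by at most $2R(k+2)^2/N$. The resulting U-statistic is an average, over permutations within classes, of means of $t=\lfloor N/(2R(k+2))\rfloor$ independent tuples with the correct law (Hoeffding, 1963).

We apply Jensen's inequality, symmetrization, and Massart's finite-class bound on a cover of radius $\varepsilon/100$. This gives
$$\mathbb E\sup_f|\mathsf T^{M_{y^*}}\ell_f-\mathrm L_\phi(f)|\le\frac{2R(k+2)^2}{N}+\frac{\varepsilon}{50}+2\sqrt{\frac{2(10^4d/\varepsilon^2+1)}{t}}.$$
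For $n$ large, the right side is at most $\varepsilon/25$. The supremum then exceeds $\varepsilon/2$ with probability at most $0.08$.

Together, (i)–(iii) give uniform error at most $\varepsilon$ with probability at least $0.9$. Run the estimator on $O(\ln(2/\Delta))$ independent batches and take the pointwise median. With probability at least $1-\Delta$, more than half of the runs are uniformly accurate, and then so is the median. ∎

## D. Proof of the Lower Bounds

### D.1. Proof of Theorem 4.3

**(i) Construction.** Let $\theta=80J^3/\lambda\le1/10$. For $0\le i<J$, define the nodes
$$z_i^+=\cos\frac{2i\pi}{J},\qquad z_i^-=\cos\frac{(2i+1)\pi}{J},\qquad p_i^\pm=\frac\theta2(1+z_i^\pm).$$
A trigonometric polynomial of degree less than $J$ has the same average on every set of $J$ equally spaced angles. The two lists of nodes therefore have equal moments up to order $J-1$, and each list sums to $0$.

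A *cell of type* $\pm$ has two points $\mathsf o,\mathsf h$ of its own and the $J$ classes $(1-p_i^\pm)\delta_{\mathsf o}+p_i^\pm\delta_{\mathsf h}$. Take two collections, numbered $0$ and $1$, of $S=\lfloor R/(2J)\rfloor$ cells each. All remaining classes are point masses at one further point. Note that $SJ/R\ge1/4$.

In model $M_\omega$, collection $\omega$ has type $-$ and the other collection has type $+$. On the $l$-th cell of collection $\omega$, let $f_\omega(\mathsf o)=e_l/2$ and $f_\omega(\mathsf h)=e_l$, where $e_l$ is a standard basis vector of $\mathbb R^S$. Let $f_\omega=0$ elsewhere.

Under $f_\omega$, the rank $\#\{i:v_i<0\}$ is zero unless the anchor lies in a cell of collection $\omega$ and the positive equals $\mathsf o$. In that case it is the number $Y$ of negatives equal to the point $\mathsf h$ of that cell. For a class with node $z$,
$$Y\sim\mathrm{Bin}\Big(k,\ \frac{\theta(J-1-z)}{2(R-1)}\Big).$$
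Hence $\hat z=J-1-Y/(40J^3)$ satisfies
$$\mathbb E\hat z=z,\qquad \mathrm{Var}(\hat z)\le\frac1{40J^2}.\tag{7}$$

For a rank loss with $w(0)=0$, let $A_\pm=\frac1J\sum_i(1-p_i^\pm)\,\mathbb E_{z_i^\pm}w(Y)$. Under $M_\omega$,
$$\mathrm L_\phi(f_{1-\omega})-\mathrm L_\phi(f_\omega)=\frac{SJ}R(A_+-A_-).\tag{8}$$

**(ii) A constant gap.** Let $w(Y)=1$ exactly when $\hat z$ is at distance less than $1/(2J)$ from some $z_i^+$. Then $w(0)=0$. By (7) and Chebyshev's inequality, $|\hat z-z|\ge1/(2J)$ has probability at most $0.1$. Thus $A_+\ge0.9\cdot0.9=0.81$.

At least half of the nodes $z_i^-=\cos\alpha$ satisfy $|\sin\alpha|\ge1/\sqrt2$. For such a node, since $J\ge8$, the distance to the neighboring nodes of type $+$ is
$$2\Big|\sin\Big(\alpha\pm\frac\pi{2J}\Big)\Big|\sin\frac\pi{2J}\ge\frac1J .$$
These nodes have $\mathbb Ew(Y)\le0.1$, so $A_-\le0.55$. The gap (8) is at least $0.26/4>1/16$.

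**(iii) The top-$t$ error.** Let $t=40J^2(J^2-J-1)$, so that $Y\ge t$ if and only if $\hat z\le1/J$.

The nodes of the two types together take the values $0$ and $\pm\sin(l\pi/J)$ for $1\le l\le J/2$, each at most twice. Since $\sin(l\pi/J)\ge2l/J$, a node is at most $1/J$ exactly when it is non-positive.

There are $J/2+1$ non-positive nodes of type $+$, with sum $-\cot(\pi/J)$. There are $J/2$ of type $-$, with sum $-1/\sin(\pi/J)$. If $\hat z$ were equal to $z$, we would therefore have
$$J(A_+-A_-)=1-\frac\theta2\Big(1+\tan\frac\pi{2J}\Big)\ge0.9.$$

Each node can be assigned an odd integer $j$ such that its distance from $1/J$ is at least $j/J$, with each $j$ used at most four times. By (7), the noise changes $J(A_+-A_-)$ by at most
$$\sum_{j\text{ odd}}\frac4{40j^2}=\frac{\pi^2}{80}<0.13.$$
The gap (8) is therefore greater than $1/(6J)$.

**(iv) The models are hard to distinguish.** Fix an event in $\{\mathsf o,\mathsf h\}^m$. Let $F(p)$ be its probability when the views independently equal $\mathsf h$ with probability $p$. The derivative $F^{(J)}$ is $J!\binom mJ$ times an average of $J$-fold differences of an indicator, so
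$$|F^{(J)}|\le J!\binom mJ2^{J-1}.$$

Expand $F$ at $\theta/2$ to order $J-1$. The Taylor polynomial has the same average over both types of node. The remainder on $[0,\theta]$ is at most $\frac12\binom mJ\theta^J$. Averaging over cells,
$$\mathrm{TV}(\mathsf P_m^{M_0},\mathsf P_m^{M_1})\le\binom mJ\theta^J\le\Big(\frac{220\,mJ^2}{\lambda}\Big)^J,$$
and the left side is $0$ when $m<J$.

Under either hypothesis of the theorem, the two sample laws are at total variation distance at most $1/2$. Every learner then outputs $f_{1-\omega}$ with probability at least $1/4$ under some $M_\omega$. ∎

**Remark D.1.** All margins in this construction lie in $\frac14\mathbb Z$. Each loss can therefore be replaced by a $[0,1]$-valued loss that agrees with it on these margins and is $4$-Lipschitz for the maximum norm. The lower bounds do not rely on discontinuity.

### D.2. Proof of Corollary 4.4

For part 1, take the largest $J$ allowed in Theorem 4.3. When $c$ is small and $1\le m\le cm_*$, such a $J$ exists and exceeds $m$.

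For part 2, part 1 lets us assume $m>cm_*$. This implies $\min\{R,\sqrt{\lambda/m}\}=O(\lambda^{1/3})$. Let $J$ be the largest multiple of $4$ below $c'\beta_m$, for a sufficiently small constant $c'$. When $\beta_m\ge C$, this $J$ is allowed in Theorem 4.3 and satisfies $220\,mJ^2/\lambda\le1/e$. Hence $n^*>e^J/2$.

Part 3 is Theorem 4.2 with accuracy $\varepsilon/3$. ∎

### D.3. Proof of Proposition 4.5

Let $\mathcal X=[R]$, $f(r)=e_r$ and $\phi(\mathbf v)=\mathbf 1\{\min_iv_i\le0\}$. For $t\in[0,1]$, consider the model
$$\mathcal D_r=(1-t)\delta_r+t\,\mathrm{Unif}[R].$$
Its marginal does not depend on $t$. A linear debiasing formula is therefore a polynomial $p(t)$ of degree at most $m$.

The risk is $0$ at $t=0$. Each negative equals the anchor with probability at least $t/R$, and such a negative forces the loss to equal $1$. The risk at $t=R/k$ is thus at least $1-1/e$.

Accuracy $1/4$ gives $p(R/k)-p(0)\ge1/2-1/e$, and also $|p-1/2|\le3/4$ on $[0,1]$. By Markov's inequality for polynomials, $|p'|\le\frac32m^2$ on $[0,1]$. Hence $\frac32m^2R/k\ge1/2-1/e$, which implies $m\ge\frac14\sqrt{k/R}$. ∎
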